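\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Free mutual information for three projections and the failure of Shannon's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For two projections, Voiculescu's free mutual information $i^*$ is given by Shannon's formula, with the orbital free entropy in the role of the entropy. We prove that no entropy has this property for three projections: the chain rule for $i^*$ fails by an arbitrarily large amount for suitable projections of trace $1/2$. We also disprove the formula $i^*(W^*(X);W^*(Y))=\chi^*(X)+\chi^*(Y)-\chi^*(X,Y)$, from which $i^*$ was heuristically derived. For suitable pairs of self-adjoint variables of finite free entropy, either side is arbitrarily small while the other is arbitrarily large.
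\end{abstract}
\maketitle

\section{Introduction}

Shannon's mutual information is a difference of entropies,
\begin{equation*}
I(X,Y)=H(X)+H(Y)-H(X,Y),
\end{equation*}
and this is why it obeys the chain rule. Voiculescu arrived at his free mutual information $i^*$ by a heuristic computation (\cite[\S4]{Voi6}, see also \cite[\S4.1]{Col-Kem}) starting from the free analogue
\begin{equation}\label{shannon}
i^*(W^*(X);W^*(Y))=\chi^*(X)+\chi^*(Y)-\chi^*(X,Y),
\end{equation}
where $X,Y$ are self-adjoint and $\chi^*$ is the non-microstates free entropy of \cite{Voi5}. The microstates version of \eqref{shannon}, with $-\chi_{orb}$ and $\chi$ in place of $i^*$ and $\chi^*$, is a theorem of Hiai, Miyamoto and Ueda \cite[Theorem 2.6]{HMU}. For $i^*$ itself, the main evidence comes from two projections. After work of Collins and Kemp \cite{Col-Kem} and of Izumi and Ueda \cite{Izu-Ued} on traces $1/2$, Hamdi \cite{Ham} obtained
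\begin{equation}\label{two}
i^*(W^*(P);W^*(Q))=\chi_{orb}(P)+\chi_{orb}(Q)-\chi_{orb}(P,Q)
\end{equation}
for all projections $P,Q$; see \cite{Ued3} for a recent account.

Two negative results are relevant. Voiculescu noticed that a formula of this kind cannot hold for arbitrary tuples (\cite[\S14.1]{Voi6}, \cite[\S4.1]{Ued}). His example involves two free group factors and has joint entropy $-\infty$, so it says nothing about single variables or projections. Recently, OpenAI \cite{OAI} found a tuple, with a large number of variables, for which $-\infty<\chi<\chi^*$; see also Jekel \cite{Jek}. This separates the microstates theory from the non-microstates theory, but leaves open whether the latter satisfies Shannon's identities in its own right. We show that it does not, and that for $i^*$ no other choice of entropy repairs them.

We work in a tracial $W^*$-probability space $(\mathscr A,\tau)$ and write $A\vee B$ for the algebra generated by $A$ and $B$. Let $\varphi^*$ be the liberation Fisher information, recalled in Section 2. Given subalgebras $A_1,\dots,A_n$, let $A_l(t)$ be the conjugate of $A_l$ by a free unitary Brownian motion at time $t$, the $n$ motions being free from each other and from $A_1\vee\dots\vee A_n$. Then
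\begin{equation*}
i^*(A_1;\dots;A_n)=\frac12\int_0^\infty\sum_{l=1}^n\varphi^*\Big(A_l(t):\bigvee_{m\ne l}A_m(t)\Big)dt.
\end{equation*}
For two algebras one motion $U_t$ suffices: $i^*(A;B)=\frac12\int_0^\infty\varphi^*(A:U_tBU_t^*)dt$ \cite[Remarks 10.2]{Voi6}. Our first result concerns the case that follows \eqref{two}.

\begin{teo}\label{main}
For every $\varepsilon>0$ there are projections $P_1,P_2,P_3$ of trace $1/2$, in a Connes embeddable algebra, such that the algebras $A_l=\mathbb CP_l+\mathbb C(1-P_l)$ have the following properties:
\begin{enumerate}
\item $A_1$ and $A_3$ are free;
\item $i^*(A_1\vee A_3;A_2)<\varepsilon$ and $i^*(A_1;A_2;A_3)<\varepsilon$;
\item $1/\varepsilon<i^*(A_1\vee A_2;A_3)<\infty$.
\end{enumerate}
\end{teo}

Thus the chain rule $i^*(A_1;A_2;A_3)=i^*(A_1;A_2)+i^*(A_1\vee A_2;A_3)$ is false, and grouping two algebras together can increase the information. It also follows that \eqref{two} has no extension of any kind to three projections.

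\begin{cor}
There is no function $h$ from sets of at most three projections to $[-\infty,\infty)$, finite on singletons, such that
\begin{equation*}
h(\mathbf P\cup\mathbf Q)=h(\mathbf P)+h(\mathbf Q)-i^*(W^*(\mathbf P);W^*(\mathbf Q))
\end{equation*}
for all disjoint nonempty $\mathbf P,\mathbf Q$ with at most three elements in total.
\end{cor}

Indeed, computing $\sum_lh(P_l)-h(P_1,P_2,P_3)$ in two orders would make it smaller than $\varepsilon$ and larger than $1/\varepsilon$.

Our second result settles \eqref{shannon}. Denote its left side by $i^*(X;Y)$ and its right side by $D(X,Y)$.

\begin{teo}\label{main2}
Let $\varepsilon>0$. Each of the following holds for some pair $X,Y$ of bounded self-adjoint variables for which $\chi(X,Y)$, $\chi^*(X,Y)$ and $i^*(X;Y)$ are finite:
\begin{enumerate}
\item $D(X,Y)<\varepsilon$ and $i^*(X;Y)>1/\varepsilon$;
\item $i^*(X;Y)<\varepsilon$ and $D(X,Y)>1/\varepsilon$;
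\item $\chi^*(X)-\chi^*(X:W^*(Y))<\varepsilon$ and $1/\varepsilon<\chi^*(Y)-\chi^*(Y:W^*(X))<\infty$.
\end{enumerate}
\end{teo}

So neither inequality in \eqref{shannon} holds, even up to multiplicative and additive constants. By (3), the chain rule fails for the conditional entropy $\chi^*$ as well.

All the examples come from two symmetries $\zeta,\omega$ with $(\zeta\omega)^4=1$, a relation which carries infinite information. We encode $\zeta$ in a very fine splitting of a spectrum. For Theorem \ref{main}, it is the spectrum of the angle between $P_1$ and $P_2$. A flow which leaves the splitting readable detects the relation. A flow which blurs it first detects almost nothing, and proving this is the main work.

The key estimate is Proposition \ref{core}. It bounds a Fisher information by a series of free cumulants in the presence of semicircular noise. We take this idea from \cite[Proposition 3.2]{OAI}; a classical relative appears in \cite{Sch-Wei}. The examples of \cite{OAI,Jek} also rest on a commuting variable which noise conceals, and \cite{Jek} computes cumulants through graph independence, as we do. Liberation gradients were described by cumulants in \cite{NSS}. The estimates of \cite{OAI,Jek} need many variables and large noise. Lemmas \ref{hermite} and \ref{dihedral} let us work with two variables, or three projections, at all noise levels.

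Section 2 collects the rules of computation and a lower bound for $\varphi^*$. Section 3 constructs $\zeta,\omega$ and proves the upper bounds. The two theorems are proved in Section 4.

\section{Reminders and preliminaries}

Subalgebras are unital and self-adjoint, and an element often stands for the algebra it generates. We enlarge $\mathscr A$ by free products when needed. New variables are called \emph{fresh} if they are free from each other and from everything already present. The letters $s,s',s_1,\dots$ denote standard semicircular variables and $U_t$ a fresh free unitary Brownian motion. Positive absolute constants are written $c,C$. We use the standard bounds $\|U_t-1\|_2\le\sqrt t$ and $\|f(x)-f(y)\|_2\le\mathrm{Lip}(f)\|x-y\|_2$ for self-adjoint $x,y$.

Let $\mathcal P$ be an algebraic free product of subalgebras of $\mathscr A$. Its elements are evaluated in $\mathscr A$ without change of notation. A derivation $d:\mathcal P\to\mathscr A\otimes\mathscr A$ is a linear map with $d(xy)=(x\otimes1)dy+dx(1\otimes y)$. A vector $j\in L^2(\mathscr A)$ is \emph{conjugate} to $d$ if
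\begin{equation*}
\tau(jx)=(\tau\otimes\tau)(dx),\qquad x\in\mathcal P.
\end{equation*}
Let $|d|\in[0,\infty]$ be the least norm of a conjugate vector. Equivalently, it is the best constant in
\begin{equation}\label{dual}
|(\tau\otimes\tau)(dx)|\le|d|\,\|x\|_2 .
\end{equation}
It is subadditive in $d$ and decreases under restriction to a subalgebra.

Put $\iota x=x\otimes1-1\otimes x$. Let $\delta_{A:B}$ be the derivation equal to $\iota$ on $A$ and to $0$ on $B$. Let $\partial_{X:B}$ send $X$ to $1\otimes1$ and $B$ to $0$. The Fisher informations of \cite{Voi5,Voi6} are
\begin{equation*}
\varphi^*(A:B)=|\delta_{A:B}|^2,\qquad\Phi^*(X:B)=|\partial_{X:B}|^2 .
\end{equation*}
By Kaplansky's theorem, they do not change when $A,B$ are replaced by their weak closures. Since $(\tau\otimes\tau)\iota=0$, the quantity $\varphi^*$ is symmetric and
\begin{equation}\label{triangle}
|\delta_{A:B\vee B'}|\le|\delta_{B:A\vee B'}|+|\delta_{B':A\vee B}| .
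\end{equation}
We use the associative product $(x\otimes y)\#(a\otimes b)=xa\otimes by$. For $\Theta\in\mathscr A\otimes\mathscr A$, the map $d\#\Theta:x\mapsto(dx)\#\Theta$ is again a derivation. The next rules go back to \cite{Voi5,Voi6}.

\begin{lem}\label{rules}
Let $j$ be conjugate to $d$.
\begin{enumerate}
\item If $da=db=0$, then $bja$ is conjugate to $d\#(a\otimes b)$.
\item Let $N$ be a von Neumann algebra containing the factors of $\mathcal P$, with $d\mathcal P\subset N\otimes N$ and $j\in L^2(N)$. If $F$ is free from $N$, then $j$ is conjugate to the extension of $d$ to $\mathcal P*F$ which vanishes on $F$.
\item If $d=\partial_{X:B}$, then $[j,X]$ is conjugate to $\delta_{X:B}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1) and (3), apply the defining identity to $axb$ and to $Xx-xX$. For (2), it suffices to test $f_0x_1f_1\cdots x_nf_n$, where $x_1,\dots,x_n\in\mathcal P$ and $f_1,\dots,f_{n-1}\in F$ are centered and $f_0,f_n\in F$. Note that $\tau(j)=0$. By freeness both sides vanish unless $n=1$, and then both equal $\tau(f_0)\tau(f_1)\tau(jx_1)$.
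\end{proof}

By (2), the quantities $\varphi^*(A:B)$, $\Phi^*(X:B)$ and $i^*(A;B)$ do not increase when $B$ is replaced by a subalgebra of $W^*(B,F)$ with $F$ fresh. We call this \emph{data processing}. Also, for fresh $s$, the vector $s/\sigma$ is conjugate to $\partial_{x+\sigma s:B}$. Hence
\begin{equation}\label{noise}
\Phi^*(x+\sigma s:B)\le\sigma^{-2},\qquad|\delta_{x+\sigma s:B}|\le2\|x\|/\sigma .
\end{equation}

Set $\mathcal E(X:B)=\Phi^*(X:B)-\Phi^*(X:\mathbb C)$. This is the squared distance from the minimal conjugate vector of $\partial_{X:B}$ to $L^2(W^*(X))$, and any other conjugate vector is at least as far from that space. Write $X_r=X+\sqrt r\,s$ and $Y_r=Y+\sqrt r\,s'$ with $s,s'$ fresh. If $\chi^*(X),\chi^*(Y)$ are finite, the definition of $\chi^*$ in \cite{Voi5} gives
\begin{align}
D(X,Y)&=\frac12\int_0^\infty\big[\mathcal E(X_r:Y_r)+\mathcal E(Y_r:X_r)\big]dr,\label{Dint}\\
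\chi^*(X)-\chi^*(X:W^*(Y))&=\frac12\int_0^\infty\mathcal E(X_r:Y)\,dr.\label{cond}
\end{align}

\begin{lem}\label{brown}
The derivation $d_U$ with $d_UU_t=-1\otimes U_t$ has a centered conjugate vector $\xi_t\in L^2(W^*(U_t))$. For all $A,B$,
\begin{equation*}
\varphi^*(A:U_tBU_t^*)\le\|\xi_t\|_2^2\le\min(4/t,16/t^2).
\end{equation*}
\end{lem}
\begin{proof}
The Herglotz transform $H$ of the law of $U_t$ satisfies $\frac{H-1}{H+1}e^{tH/2}=z$ in the unit disc \cite{Bia}. Wherever $q=\Re H>1$, we get $\frac{q-1}{q+1}\le e^{-tq/2}$. Thus $q\le\coth(tq/4)$, and $q^2(q^2-1)\le16/t^2$. So the law has a density $p\le M$ with respect to Haar measure, where $M^2-1\le\min(4/t,16/t^2)$.

Let $\tilde p$ be the conjugate function of $p$. Comparing Fourier coefficients in $2p\tilde p=\Im H^2$ shows that, up to sign, $\xi_t=i\tilde p(U_t)$ is conjugate to $d_U$ (cf.\ \cite[Proposition 8.7]{Voi6}). Hence $\|\xi_t\|_2^2\le M\int(p-1)^2\le M^2-1$. Finally, the extension of $d_U$ by zero on $A\vee B$ restricts to $\delta_{U_tBU_t^*:A}$.
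\end{proof}

All our lower bounds come from the following lemma.

\begin{lem}\label{lower}
Let $P$ be a projection with $\tau(P)\ge1/2$. Let $\zeta,\omega$ be symmetries of $P\mathscr AP$ generating a dihedral group of order $8$ whose elements other than $P$ have trace zero. Let $p\in A$ be a projection and let $a\in pW^*(p,B)p$ and $b\in pAp$ be contractions. If $\|p-P\|_2$, $\|a-\zeta\|_2$ and $\|b-\omega\|_2$ are at most $\Delta$, with $0<\Delta\le c$, then every vector $j$ conjugate to $\delta_{A:B}$ satisfies $\|pjp\|_2\ge c/\Delta$.
\end{lem}
\begin{proof}
Let $d=\delta_{A:B}\#(p\otimes p)=(\iota-\delta_{B:A})\#(p\otimes p)$. The term with $\iota$ is annihilated by $\tau\otimes\tau$, so $pjp$ is conjugate to $d$ by Lemma \ref{rules}(1). Moreover $d$ vanishes on $p$ and $B$, and $db=b\otimes p-p\otimes b$. With $x=(ab)^4-p$ and $(ab)^0=p$, we obtain
\begin{equation*}
\tau(pjpx)=\sum_{l=0}^3\Big[\tau\big((ab)^{l+1}\big)\tau\big((ab)^{3-l}\big)-\tau\big((ab)^la\big)\tau\big(b(ab)^{3-l}\big)\Big].
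\end{equation*}
This holds first for $a$ polynomial in $p$ and $B$, and then in general by Kaplansky's theorem. The right side is $\tau(P)^2+O(\Delta)$, while $\|x\|_2\le C\Delta$.
\end{proof}

\section{Regularity properties of a hidden symmetry}

Fix an even integer $k\ge64$. Let $G,G'$ be cyclic groups of order $k$, let $\omega\in G'$ have order two, and put $\Lambda=G*G'$. Consider the graph $\mathcal T$ with vertex set $\Lambda/G$ and edges $\{gG,g\omega G\}$, $g\in\Lambda$. It is $k$-regular. It is a forest, since a cycle would give a nontrivial reduced word of $\Lambda$ equal to $1$. Write $o$ for the vertex $G$, and set
\begin{equation*}
K=\big\langle\zeta_v,\ v\in\Lambda/G\ \big|\ \zeta_v^2=1,\ \zeta_v\zeta_w=\zeta_w\zeta_v\text{ for adjacent }v,w\big\rangle,\qquad\Gamma=K\rtimes\Lambda .
\end{equation*}
Put $\zeta=\zeta_o$. It commutes with $G$ and with $\omega\zeta\omega$, so $\langle\zeta,\omega\rangle$ is dihedral of order $8$. The presentation gives
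$\Gamma=(G\times\langle\zeta\rangle)*_{\langle\zeta\rangle}\langle\zeta,\omega\rangle*_{\langle\omega\rangle}G'$.
Hence $\Gamma$ is virtually free, and its von Neumann algebra $L\Gamma$ is Connes embeddable.

The next result says that a weak observation of $\zeta$ reveals almost nothing of the relation $(\zeta\omega)^4=1$.

\begin{pro}\label{core}
Let $Z=\lambda\zeta+s$ with $s$ fresh and $0<\lambda\le1/(64k^2)$. Then
\begin{equation*}
|\delta_{LG':LG\vee Z}|\le32k^2\lambda .
\end{equation*}
\end{pro}
\begin{proof}
Write $\delta$ for this derivation. For $g\in\Lambda$ put $s_g=gsg^{-1}$ and $Z_g=gZg^{-1}=\lambda\zeta_{gG}+s_g$. The $s_g$ form a free semicircular family which is free from $LK$. If $y\in W^*(K,(s_g)_g)$, then $\tau(yg)=0$ for $g\in\Lambda\setminus\{1\}$. Both facts follow by identifying the kernel of $\Gamma*\mathbb Z\to\Lambda$ with the free product of $K$ and the groups $g\mathbb Zg^{-1}$.

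\emph{Step 1: a cumulant formula.} Let $\phi(g)=1$ if the reduced word $g$ begins with a letter of $G'$, and $\phi(g)=0$ otherwise. For $a\in G$ and $b\in G'$,
\begin{equation}\label{phi}
\phi(ga)=\phi(g),\qquad\phi(g)-\phi(gb)=\mathbf 1_{gb=1}-\mathbf 1_{g=1}.
\end{equation}
A word $x$ in $Z,G,G'$ evaluates to $Z_{g_1}\cdots Z_{g_m}g$, where $g_i$ is the product of the group letters preceding the $i$th $Z$, and $g$ is the product of all group letters. If $g\ne1$, then $(\tau\otimes\tau)(\delta x)=0$.

Suppose $g=1$. Consider a letter $b\in G'$ preceded by exactly $i$ letters $Z$ and by group letters with product $h$. It contributes
\begin{equation*}
(\mathbf 1_{hb=1}-\mathbf 1_{h=1})\,\tau(Z_{g_1}\cdots Z_{g_i})\,\tau(Z_{g_{i+1}}\cdots Z_{g_m})
\end{equation*}
to $(\tau\otimes\tau)(\delta x)$. By \eqref{phi} these terms telescope. With $g_0=g_{m+1}=1$,
\begin{equation*}
(\tau\otimes\tau)(\delta x)=\sum_{i=0}^m\big(\phi(g_i)-\phi(g_{i+1})\big)\tau(Z_{g_1}\cdots Z_{g_i})\,\tau(Z_{g_{i+1}}\cdots Z_{g_m}).
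\end{equation*}
Expand both traces in free cumulants. A noncrossing partition $\pi$ of $\{1,\dots,m\}$ occurs exactly when $i=0$ or $i$ is the last point of an outer block of $\pi$. Thus
\begin{equation}\label{outer}
(\tau\otimes\tau)(\delta x)=\sum_{\pi\in NC(m)}\kappa_\pi(Z_{g_1},\dots,Z_{g_m})\sum_{V\text{ outer}}\big(\phi(g_{\max V})-\phi(g_{\min V})\big).
\end{equation}

\emph{Step 2: a conjugate vector.} For $\mathbf h=(h_1,\dots,h_n)\in\Lambda^n$, let $W_{\mathbf h}$ be the Wick product of $s_{h_1},\dots,s_{h_n}$. It is a unit vector of $L^2$. In the cumulant expansion of $\tau(W_{\mathbf h}^*Z_{g_1}\cdots Z_{g_m})$, Wick ordering removes the partitions which pair two letters of $W_{\mathbf h}^*$. Each of these letters is therefore paired with some $Z_{g_i}$, and the pairs are nested. With $i_0=0$ and $i_{n+1}=m+1$, this gives
\begin{equation}\label{wick}
\tau(W_{\mathbf h}^*Z_{g_1}\cdots Z_{g_m})=\sum_{\substack{1\le i_1<\dots<i_n\le m\\(g_{i_1},\dots,g_{i_n})=\mathbf h}}\ \prod_{l=0}^n\tau\Big(\prod_{i_l<i<i_{l+1}}Z_{g_i}\Big).
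\end{equation}
Put
\begin{equation*}
\beta_{\mathbf h}=\big(\phi(h_n)-\phi(h_1)\big)\kappa_n(Z_{h_1},\dots,Z_{h_n}),\qquad j=\sum_{n\ge2}\sum_{\mathbf h\in\Lambda^n}\beta_{\mathbf h}W_{\mathbf h}^* .
\end{equation*}
Step 3 shows that the series converges absolutely. To choose $\pi$ with a given outer block $V=\{i_1<\dots<i_n\}$ is to choose a noncrossing partition of each of the $n+1$ gaps. So \eqref{outer} and \eqref{wick} give $\tau(jx)=(\tau\otimes\tau)(\delta x)$ when $g=1$. When $g\neq1$, both sides vanish.

\emph{Step 3: summation.} The semicircular parts contribute to $\kappa_n$ only if $n=2$ and $h_1=h_2$, in which case $\beta_{\mathbf h}=0$. We may therefore replace $Z_{h_i}$ by $\lambda\zeta_{v_i}$ in $\beta_{\mathbf h}$, where $v_i=h_iG$.

Call a partition of $\{1,\dots,n\}$ \emph{admissible} if the label $v_i$ is constant on each block and any two crossing blocks have adjacent labels in $\mathcal T$. By \cite[Proposition 4.2 and Theorem 5.2]{Spe-Wys},
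\begin{equation*}
\tau(\zeta_{v_1}\cdots\zeta_{v_n})=\sum_{\pi\text{ admissible}}\ \prod_{V\in\pi}\kappa_{|V|}(\zeta,\dots,\zeta).
\end{equation*}
The connected components of the crossing graph of $\pi$ form a noncrossing partition, and admissibility is checked on each component. Hence $\kappa_n(\zeta_{v_1},\dots,\zeta_{v_n})$ is the same sum restricted to partitions with connected crossing graph. Each term has modulus at most $2^n$, since the nonzero free cumulants of $\zeta$ are signed Catalan numbers.

Since $\mathcal T$ is bipartite, an admissible partition is a union of noncrossing partitions of two complementary sets. So at most $8^n$ partitions occur as $\mathbf h$ varies. Fix one with connected crossing graph. Its labels form a connected subset of $\mathcal T$. By \eqref{phi}, $\phi$ is a function on $\Lambda/G$ which changes only along the edge $\{o,\omega o\}$. Thus $\phi(h_1)\ne\phi(h_n)$ forces some block to have label $o$. Choosing this block and following a spanning tree of the crossing graph leaves at most $nk^n$ labellings. Each labelling comes from $k^n$ tuples $\mathbf h$. Therefore
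\begin{equation*}
\|j\|_2\le\sum_{\mathbf h}|\beta_{\mathbf h}|\le\sum_{n\ge2}n(16k^2\lambda)^n\le\sum_{n\ge2}(32k^2\lambda)^n\le32k^2\lambda .\qedhere
\end{equation*}
\end{proof}

\begin{cor}\label{all}
Let $y=y^\circ+k^{-2}s'$, where $y^\circ\in LG'$ is self-adjoint and $\|y^\circ\|\le2$. Let $Z=\lambda\zeta+s$, with $s,s'$ fresh. For every $\lambda>0$,
\begin{equation*}
|\delta_{y:LG\vee Z}|\le Ck^4\lambda,\qquad|\delta_{LG:y\vee Z}|\le Ck^4\lambda .
\end{equation*}
\end{cor}
\begin{proof}
If $\lambda\le1/(64k^2)$, the first bound follows from Proposition \ref{core} by data processing. Otherwise \eqref{noise} gives the bound $4k^2\le256k^4\lambda$. The second bound follows from \eqref{triangle} and $|\delta_{Z:LG\vee y}|\le2\lambda$.
\end{proof}

We now pass from these estimates to the additive flow and to the liberation flow. In each case, all but a fraction $1/k$ of the directions of the noise can be produced by rotations which we control. The noise itself takes care of the remaining ones.

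Let $x_1<\dots<x_k$ be the zeros of the Hermite polynomial solving $f''-xf'+kf=0$, divided by $\sqrt k$. Evaluating this equation and its derivative at a zero gives the classical identities
\begin{equation}\label{stieltjes}
\frac2k\sum_{l\ne i}\frac1{x_i-x_l}=x_i,\qquad\frac1k\sum_{l\ne i}\frac1{(x_i-x_l)^2}=\frac{4(k-1)-kx_i^2}{12}.
\end{equation}
So $|x_i|\le2$, and $|x_i-x_l|\ge1/k$ for $i\ne l$. The $x_i$ are nonzero and symmetric about $0$.

\begin{lem}\label{hermite}
Let $A$ be spanned by orthogonal projections $p_1,\dots,p_k$ of trace $1/k$, and let $x^\circ=\sum x_ip_i$. Let $h=h^*$ and $B$ be arbitrary, and let $\rho>0$. With $s,s'$ fresh, put $X=x^\circ+h+\sqrt{\rho/2}\,(s+s')$ and $B'=B\vee(h+\sqrt{\rho/2}\,s)$. Then
\begin{equation*}
\mathcal E(X:B)^{1/2}\le\frac1{1+\rho}\Big(\|h\|+\sqrt{\frac2{k\rho}}+k\,|\delta_{A:B'}|\Big).
\end{equation*}
\end{lem}
\begin{proof}
We may assume that $|\delta_{A:B'}|<\infty$. Let $j$ be conjugate to $\delta_{A:B'\vee s'}$ with $\|j\|_2=|\delta_{A:B'}|$. On $A*B'*\mathbb C[s']$ consider
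\begin{equation*}
d=\delta_{A:B'\vee s'}\#\Theta+\sqrt{2/\rho}\ \partial_{s':A\vee B'}\#\sum_ip_i\otimes p_i,\qquad\Theta=\sum_{i\ne l}\frac{p_i\otimes p_l}{x_i-x_l}.
\end{equation*}
Then $dX=1\otimes1$ and $dB=0$, so $d$ restricts to $\partial_{X:B}$. Write $\delta_{A:B'\vee s'}=\iota-\delta_{B'\vee s':A}$. By \eqref{stieltjes}, $x^\circ$ is conjugate to $\iota\#\Theta$. Lemma \ref{rules}(1) then shows that $x^\circ+v$ is conjugate to $d$, where
\begin{equation*}
v=\sum_{i\ne l}\frac{p_ljp_i}{x_i-x_l}+\sqrt{2/\rho}\sum_ip_is'p_i,\qquad\|v\|_2\le k\|j\|_2+\sqrt{\frac2{k\rho}} .
\end{equation*}
Another vector conjugate to $\partial_{X:B}$ is $(X-x^\circ-h)/\rho$. Hence so is the convex combination $(X-h+v)/(1+\rho)$. Its distance to $L^2(W^*(X))$ is at most $\|v-h\|_2/(1+\rho)$.
\end{proof}

\begin{lem}\label{dihedral}
Let $R\in A$ and $S\in B$ be symmetries of trace zero with $\tau((RS)^l)=0$ for $0<l<k$. Put
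\begin{equation*}
d_R=\delta_{A:B}\#(1\otimes1+R\otimes R),\qquad d_S=\delta_{B:A}\#(1\otimes1+S\otimes S).
\end{equation*}
Then $|\delta_{A:U_tBU_t^*}|\le2/\sqrt{kt}+k(|d_R|+|d_S|)$ for all $t>0$.
\end{lem}
\begin{proof}
Both $d_R$ and $d_S$ vanish on $R$ and $S$. Let $\alpha=R\otimes R$ and $\beta=S\otimes S$. Taking products with respect to $\#$, set
\begin{equation*}
\Pi=\frac1k\sum_{l=0}^{k-1}(\alpha\beta)^l,\qquad\Theta=\frac1k\sum_{0\le i<l<k}(\alpha\beta)^i .
\end{equation*}
Since $1-\Pi=(1-\alpha\beta)\Theta$, we have
\begin{equation}\label{split}
1=\Pi+(1+\beta)\Theta-(1+\alpha)\beta\Theta .
\end{equation}
The tensors $\Pi$ and $(1+\beta)\Theta$ are combinations of terms $g\otimes g^{-1}$ with $g=1$ or $\tau(g)=0$. For such $g$, $|\iota\#(g\otimes g^{-1})|=0$.

Let $\delta=\delta_{A:B\vee U_t}$ on $A*B*\mathbb C[U_t,U_t^*]$. It restricts to $\delta_{A:U_tBU_t^*}$, and we split it according to \eqref{split}. By Lemma \ref{rules}(1) and (2),
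\begin{equation*}
|\delta\#(1+\alpha)\beta\Theta|\le k|d_R|.
\end{equation*}
Next, $\delta=\iota-\delta_{B:A\vee U_t}-\delta_{U_t:A\vee B}$, and $0$ is conjugate to the last term by freeness. The same rules give
\begin{equation*}
|\delta\#(1+\beta)\Theta|\le k|d_S|.
\end{equation*}
Finally, $\delta=\iota-d_U$ on the subalgebra generated by $A$ and $U_tBU_t^*$. On this subalgebra, $\delta\#\Pi$ has the conjugate vector $-\frac1k\sum_{l<k}(RS)^{-l}\xi_t(RS)^l$. Its $k$ terms are orthogonal by freeness, so its norm is at most $2/\sqrt{kt}$ by Lemma \ref{brown}.
\end{proof}

The last lemma turns a small rotation followed by liberation into a weak additive observation.

\begin{lem}\label{drift}
Let $h,x$ be self-adjoint, let $A,B$ be arbitrary, and let $s,U_t$ be fresh. Then
\begin{equation*}
\varphi^*\big(A:B\vee U_te^{ih}xe^{-ih}U_t^*\big)\le\varphi^*\big(A:B\vee x\vee(h+\sqrt t\,s)\big).
\end{equation*}
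\end{lem}
\begin{proof}
Realize $s$ as $n^{-1/2}\sum_{l=1}^ns_l$ with $s_l$ fresh. The family $(s_l-s/\sqrt n)_l$ is free from $A\vee B\vee x\vee h\vee s$. Adjoining it to the second algebra on the right does not change $\varphi^*$. The weak closure of the enlarged algebra contains
\begin{equation*}
V_n=\prod_{l=1}^n\exp\big(i\sqrt{t/n}\,s_l+ih/n\big).
\end{equation*}
So the right side bounds $\varphi^*(A:B\vee V_nxV_n^*)$.

For self-adjoint $a,b$ one has $\|e^{i(a+b)}-e^{ia}e^{ib}\|\le\|a\|\|b\|$. Hence, as $n\to\infty$,
\begin{equation*}
V_n=\Big(\prod_{l=1}^ne^{i\sqrt{t/n}\,s_l'}\Big)e^{ih}+O(n^{-1/2}),\qquad s_l'=e^{i(l-1)h/n}s_le^{-i(l-1)h/n}.
\end{equation*}
The $s_l'$ again form a free semicircular family, free from $W^*(A,B,x,h)$. The $m$th moments of $e^{i\sqrt{t/n}\,s}$ and of $U_{t/n}$ are both $1-m^2t/(2n)+O(n^{-2})$. By multiplicativity of the $S$-transform, the product in parentheses converges in distribution to $U_t$. We conclude by passing to the limit in \eqref{dual} for each fixed polynomial.
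\end{proof}

\section{Proof of the main results}

Throughout this section $\epsilon=k^{-6}$, and $k$ is large. All the algebras are obtained from $L\Gamma$ by matrix amplification and free products with embeddable algebras, so they are Connes embeddable.

Each pair constructed for Theorem \ref{main2} has the form $(x+\sigma_1s_1,y+\sigma_2s_2)$ with $s_1,s_2$ fresh and $\sigma_1,\sigma_2>0$. Translating semicircular microstates by a microstate of $(x,y)$ gives $\chi(X,Y)\ge\chi(\sigma_1s_1,\sigma_2s_2)>-\infty$ \cite{Voi98}. By \eqref{noise}, the joint and conditional entropies $\chi^*$ are finite. So is $i^*(X;Y)$, since its integrand is at most $\min(\varphi^*(X:Y),16/t^2)$.

\begin{proof}[Proof of Theorem \ref{main2}, (1) and (3)]
Choose $X^\circ\in LG$ and $Y^\circ\in LG'$ with eigenvalues $x_1,\dots,x_k$, ordered so that $\sgn Y^\circ=\omega$. Put
\begin{equation*}
X=X^\circ+\epsilon\zeta+k^{-7}s_1,\qquad Y=Y^\circ+k^{-2}s_2 .
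\end{equation*}
Apply Lemma \ref{hermite} with $A=LG$, $h=\epsilon\zeta$ and $\rho=k^{-14}+r$. Together with Corollary \ref{all} for $\lambda=\epsilon\sqrt{2/\rho}$, it gives
\begin{equation}\label{EX}
\mathcal E(X_r:Y_r)\le\mathcal E(X_r:Y)\le\frac C{(1+\rho)^2}\Big(\epsilon^2+\frac1{k\rho}\Big).
\end{equation}
For the other term in \eqref{Dint}, note that $X_r\in LG\vee Z$ with $\lambda\le\epsilon/\sqrt r$. If $r\ge k^{-6}$, then $\lambda\le k^{-3}$ and Proposition \ref{core} applies. Lemma \ref{hermite} with $A=LG'$ and $h=0$ yields
\begin{equation*}
\mathcal E(Y_r:X_r)\le\frac C{kr(1+r)^2}.
\end{equation*}
If $r<k^{-6}$, we use $\mathcal E(Y_r:X_r)\le k^4$ from \eqref{noise}. Integrating, we obtain
\begin{equation}\label{Dsmall}
D(X,Y)\le C\,\frac{\log k}k .
\end{equation}

There are functions $f,g:\mathbb R\to[-1,1]$, with Lipschitz constants $1/\epsilon$ and $2k$, such that $f(x_i\pm\epsilon)=\pm1$ and $g(x_i)=\sgn x_i$. Then
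\begin{equation*}
\|f(X)-\zeta\|_2\le1/k,\qquad\|U_tg(Y)U_t^*-\omega\|_2\le2/k+2\sqrt t .
\end{equation*}
Lemma \ref{lower} with $p=P=1$ gives $\varphi^*(X:U_tYU_t^*)\ge c/t$ for $k^{-2}\le t\le c$. So $i^*(X;Y)\ge c\log k$, and (1) follows.

For (3), keep $X$ and take $Y=\omega+k^{-2}s_2$. The bound \eqref{EX} still holds, so \eqref{cond} is at most $C(\log k)/k$. By Lemma \ref{rules}(3), $\varphi^*(Y_r:X)\le4\|Y_r\|^2\mathcal E(Y_r:X)$. Apply Lemma \ref{lower} to $f(X)$ and the truncation of $Y_r$ to $[-1,1]$. It gives $\mathcal E(Y_r:X)\ge c/r$ for $k^{-2}\le r\le c$. Hence $\chi^*(Y)-\chi^*(Y:W^*(X))\ge c\log k$.
\end{proof}

\begin{rem}
By data processing, \eqref{Dsmall} also holds for $(X,U_tYU_t^*)$, for every $t$. The lower bound for $i^*$ used only times $k^{-2}\le t\le1$. Thus the identity $\frac d{dt}\chi^*(X,U_tYU_t^*)=\frac12\varphi^*(X:U_tYU_t^*)$ behind \eqref{shannon} fails in integrated form between two positive finite times. The failure is not a matter of continuity at $t=0$ or $t=\infty$.
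\end{rem}

For the remaining assertions we hide $\zeta$ in the angle between two projections. Let $y=\omega+k^{-2}s'$ and let $u$ be a Haar unitary, with $s',u$ fresh. The law of $y$ is symmetric and has no atoms. So there is $\vartheta\in W^*(y)$, uniformly distributed on $[0,\pi]$, with $\sgn\cos\vartheta=\sgn y$. Let $\theta\in LG$ have eigenvalues $\theta_i=\pi(i-\frac12)/k$, $1\le i\le k$.

We work in $M_2(\mathcal M)$, where $\mathcal M=W^*(\Gamma,y,u)$, with matrix units $E_{il}$ and the normalized trace. Put
\begin{equation*}
P=E_{11},\quad R=2P-1,\quad\Sigma(x)=\begin{pmatrix}\cos x&\sin x\\\sin x&-\cos x\end{pmatrix},\quad\hat u=\begin{pmatrix}1&0\\0&u\end{pmatrix},
\end{equation*}
\begin{equation*}
S=\Sigma(\theta+\epsilon\zeta),\qquad T=\hat u\,\Sigma(\vartheta)\,\hat u^*,\qquad\mathcal A=\hat u\,M_2(W^*(y))\,\hat u^* .
\end{equation*}
The symmetries $R,S,T$ have trace zero, and $R,T,yE_{11}\in\mathcal A$. Since $RT$ is a Haar unitary, $R$ and $T$ are free. Let $S_t,T_t$ be the conjugates of $S,T$ by two fresh free unitary Brownian motions at time $t$.

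\begin{pro}\label{small}
For all $t>0$, both $\varphi^*(S_t:\mathcal A)$ and $\varphi^*(T_t:R\vee S_t)$ are at most $\min\big(C/(kt),16/t^2\big)$.
\end{pro}
\begin{proof}
The bound $16/t^2$ is Lemma \ref{brown}. For the other one, put $S^\circ=\Sigma(\theta)$, $\lambda=\epsilon/\sqrt t$ and
\begin{equation*}
H=\frac12\begin{pmatrix}0&i\zeta\\-i\zeta&0\end{pmatrix},\qquad\tilde s=\frac12\begin{pmatrix}s_0+s_3&s_1+is_2\\s_1-is_2&s_0-s_3\end{pmatrix},
\end{equation*}
where $s_0,\dots,s_3$ are free from each other and from $\mathcal M$. Then $S=e^{i\epsilon H}S^\circ e^{-i\epsilon H}$, and $\tilde s$ is a standard semicircular variable free from $M_2(\mathcal M)$. Let $\tilde Z=\lambda H+\tilde s$ and $\mathcal B=S^\circ\vee\tilde Z$. The entries of elements of $\mathcal B$ lie in
\begin{equation*}
\mathcal N=LG\vee Z\vee s_0\vee s_1\vee s_3,\qquad Z=\lambda\zeta+s_2 .
\end{equation*}

We apply Lemma \ref{dihedral} to $R\in\mathcal A$ and $S^\circ\in\mathcal B$. Its hypothesis holds because $\sum_i\cos(l\theta_i)=0$ for $0<l<2k$. We have $d_{S^\circ}=\delta_{\tilde Z:\mathcal A\vee S^\circ}\#(1\otimes1+S^\circ\otimes S^\circ)$. So $|d_{S^\circ}|\le2\lambda$ by \eqref{noise} and Lemma \ref{rules}(1).

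To estimate $d_R$, define derivations $d_1,d_2$ on $\mathcal P=W^*(y)*\mathbb C[u,u^*]*\mathcal N$, both zero on $\mathcal N$, by
\begin{equation*}
d_1|_{W^*(y)}=\iota,\quad d_1u=u\otimes1,\qquad d_2|_{W^*(y)}=0,\quad d_2u=-1\otimes u .
\end{equation*}
As $u$ is Haar, $0$ is conjugate to their restrictions to $\mathbb C[u,u^*]$. Lemma \ref{rules}(2) and Corollary \ref{all} therefore give $|d_2|=0$ and $|d_1|\le|\delta_{y:LG\vee Z}|\le Ck^4\lambda$. For $m=1,2$, define a derivation $\hat d_m$ on $M_2(\mathcal P)$ by
\begin{equation*}
\hat d_m(xE_{il})=\sum x'E_{im}\otimes x''E_{ml},\qquad\text{where }d_mx=\sum x'\otimes x''.
\end{equation*}
If $j$ is conjugate to $d_m$, then $\frac12jE_{mm}$ is conjugate to $\hat d_m$. The derivations $\hat d_m$ and $\delta_{\mathcal A:\mathcal B}\#(E_{mm}\otimes E_{mm})$ both vanish on $\mathcal B$. They agree on $W^*(y)E_{11}$, $uE_{21}$ and $u^*E_{12}$, which generate $\mathcal A$. Since $1\otimes1+R\otimes R=2\sum_mE_{mm}\otimes E_{mm}$, it follows that $|d_R|\le Ck^4\lambda$. As $k^5\lambda=1/(k\sqrt t)$, Lemma \ref{dihedral} gives
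\begin{equation}\label{first}
\varphi^*(U_t^*\mathcal AU_t:\mathcal B)=\varphi^*(\mathcal A:U_t\mathcal BU_t^*)\le\frac C{kt}.
\end{equation}

Now apply Lemma \ref{dihedral} to the free symmetries $R\in R\vee\mathcal B$ and $T\in W^*(T)$. The derivation attached to $T$ is zero. The one attached to $R$ is a restriction of $\iota\#(1\otimes1+R\otimes R)-d_R$, with $d_R$ as above, and the term with $\iota$ is annihilated by $\tau\otimes\tau$. Hence
\begin{equation}\label{second}
\varphi^*(T_t:R\vee\mathcal B)\le\frac C{kt}.
\end{equation}
By Lemma \ref{drift} with $h=\epsilon H$ and $x=S^\circ$, we may replace $\mathcal B$ by $S_t$ in \eqref{first} and \eqref{second}. Since $(\mathcal A,U_tS_tU_t^*)$ has the same distribution as $(\mathcal A,S_{2t})$, both claims follow.
\end{proof}

Set $t_0=k^{-16}$. Splitting the integral at $t=k$, we get
\begin{equation}\label{integral}
\int_{t_0}^\infty\big[\varphi^*(S_t:\mathcal A)+\varphi^*(T_t:R\vee S_t)\big]dt\le C\,\frac{\log k}k .
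\end{equation}
On the other hand, $\zeta$ can still be read from the pair $(R,S_{t_0})$. The numbers $\cos(\theta_i\pm\epsilon)$ are at least $k^{-7}$ apart. So there is $f:\mathbb R\to[-1,1]$ with $\mathrm{Lip}(f)\le2k^7$ and $f(\cos(\theta_i\pm\epsilon))=\pm1$. We have
\begin{equation}\label{read}
Pf(PSP)P=\zeta E_{11},\qquad\|S_{t_0}-S\|_2\le2k^{-8}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $P_1,P_2,P_3$ be the projections associated with the symmetries $R,S_{t_0},T_{t_0}$. Since $R$ is free from $T$, it is free from $\{T,T_t\}$ for every $t$. This gives (1).

By data processing, $i^*(A_1\vee A_3;A_2)\le i^*(\mathcal A;S_{t_0})$, which is bounded by \eqref{integral}. In the integrand of $i^*(A_1;A_2;A_3)$, the terms $l=2$ and $l=3$ are at most $\varphi^*(S_{t+t_0}:\mathcal A)$ and $\varphi^*(T_{t+t_0}:R\vee S_{t+t_0})$, again by data processing. By \eqref{triangle}, the term $l=1$ is at most twice their sum. So both quantities in (2) are at most $C(\log k)/k$.

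For (3), we have
\begin{equation*}
i^*(A_1\vee A_2;A_3)=\frac12\int_{t_0}^\infty\varphi^*(R\vee S_{t_0}:T_t)\,dt,
\end{equation*}
which is finite by Lemma \ref{brown}. Put $w_t=RT_t$. As $R$ is free from $\{T,T_t\}$ and $\tau(TT_t)=e^{-t}$, each $w_t$ is a Haar unitary and $\tau(w_t^nw_0^{-m})=\mathbf 1_{n=m}e^{-|n|t}$. The function $\psi(z)=\sgn\Re z$ on the circle satisfies $|\hat\psi(n)|\le1/|n|$ for $n\ne0$. Hence, for $t\le1/2$,
\begin{equation*}
\|\psi(w_t)-\psi(w_0)\|_2^2=2\sum_n|\hat\psi(n)|^2(1-e^{-|n|t})\le Ct\log(1/t).
\end{equation*}
Moreover $P\psi(w_0)P=(\sgn y)E_{11}$ and $\|\sgn y-\omega\|_2\le2k^{-2}$.

We apply Lemma \ref{lower}, with the roles of the two symmetries exchanged, to
\begin{equation*}
A=W^*(R,S_{t_0}),\quad B=W^*(T_t),\quad p=P,\quad a=P\psi(w_t)P,\quad b=Pf(PS_{t_0}P)P.
\end{equation*}
By \eqref{read}, $\|b-\zeta E_{11}\|_2\le C/k$. So for $k^{-2}\le t\le c$ we may take $\Delta=C\sqrt{t\log(1/t)}$. Therefore
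\begin{equation*}
i^*(A_1\vee A_2;A_3)\ge c\int_{k^{-2}}^c\frac{dt}{t\log(1/t)},
\end{equation*}
which tends to infinity with $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}, (2)]
Let $L=k^8$. With $s_1,s_2$ fresh, put
\begin{equation*}
X=LR+yE_{11}+k^{-2}s_1,\qquad Y=LS_{t_0}+s_2 .
\end{equation*}
Data processing and \eqref{integral} give $i^*(X;Y)\le i^*(\mathcal A;S_{t_0})\le C(\log k)/k$.

Let $k^{-2}\le r\le1$ and write $X_r=LR+W$. Then $\|W\|\le C$ and $\|W-\omega E_{11}\|\le C\sqrt r$. Put $p=\mathbf 1_{(0,\infty)}(X_r)$ and $g=(X_r-L)p$. The spectrum of $X_r$ lies within $\|W\|$ of $\pm L$, so $\|g\|\le C$. The identity $2L(1-P)p=Wp-g$ gives $\|(1-P)p\|\le C/L$, and in the same way $\|P(1-p)\|\le C/L$. Consequently
\begin{equation*}
\|p-P\|\le C/L,\qquad g=pWp-2Lp(1-P)p=\omega E_{11}+O(\sqrt r).
\end{equation*}
Let $b$ be the truncation of $g$ to $[-1,1]$, and let $a=pf(pY_rp/L)p$. By \eqref{read}, $\|pY_rp/L-PSP\|_2\le Ck^{-8}$, and so $\|a-\zeta E_{11}\|_2\le C/k$. For $r\le c$, Lemma \ref{lower} thus applies to $A=W^*(X_r)$ and $B=W^*(Y_r)$ with $\Delta=C\sqrt r$.

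Let $\xi$ be the minimal vector conjugate to $\partial_{X_r:Y_r}$, and let $\xi'$ be its component orthogonal to $L^2(W^*(X_r))$. By Lemma \ref{rules}(3), $j=[\xi,X_r]=[\xi',X_r]$ is conjugate to $\delta_{A:B}$. Since $pjp=[p\xi'p,g]$, we obtain
\begin{equation*}
c/\sqrt r\le\|pjp\|_2\le C\|\xi'\|_2=C\,\mathcal E(X_r:Y_r)^{1/2},\qquad k^{-2}\le r\le c .
\end{equation*}
By \eqref{Dint}, $D(X,Y)\ge c\log k$. Taking $k$ large completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bia} P. Biane, Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems, J. Funct. Anal. 144 (1997), 232--286.
\bibitem{Col-Kem} B. Collins and T. Kemp, Liberation of projections, J. Funct. Anal. 266 (2014), 1988--2052.
\bibitem{Ham} T. Hamdi, Free mutual information for two projections, arXiv:1710.05986.
\bibitem{HMU} F. Hiai, T. Miyamoto and Y. Ueda, Orbital approach to microstate free entropy, Internat. J. Math. 20 (2009), 227--273.
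\bibitem{Izu-Ued} M. Izumi and Y. Ueda, Remarks on free mutual information and orbital free entropy, Nagoya Math. J. 220 (2015), 45--66.
\bibitem{Jek} D. Jekel, On counterexamples to the unification of free entropy, arXiv:2610.27243.
\bibitem{NSS} A. Nica, D. Shlyakhtenko and R. Speicher, Operator-valued distributions. I. Characterizations of freeness, Int. Math. Res. Not. (2002), 1509--1538.
\bibitem{OAI} OpenAI, A finite-entropy separation of microstates and nonmicrostates free entropy, preprint (2026), github.com/openai/math.
\bibitem{Sch-Wei} T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022), 1833--1858.
\bibitem{Spe-Wys} R. Speicher and J. Wysocza\'nski, Mixtures of classical and free independence, Arch. Math. 107 (2016), 445--453.
\bibitem{Ued} Y. Ueda, A remark on orbital free entropy, arXiv:1610.04118.
\bibitem{Ued3} Y. Ueda, Matrix liberation process III: Unitary Brownian motion and martingale analysis, arXiv:2603.25294.
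\bibitem{Voi98} D. Voiculescu, A strengthened asymptotic freeness result for random matrices with applications to free entropy, Int. Math. Res. Not. (1998), 41--63.
\bibitem{Voi5} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V: Noncommutative Hilbert transforms, Invent. Math. 132 (1998), 189--227.
\bibitem{Voi6} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory VI: Liberation and mutual free information, Adv. Math. 146 (1999), 101--166.
\end{thebibliography}

\end{document}
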